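\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}

\title{Energy Fluctuations of Langevin Dynamics\\ Heated by Gradient Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fast replica exchange stochastic gradient Langevin dynamics heats its high-temperature chain with the noise of a cheap gradient estimator. The swap test sees this chain only through its energy. For a convex energy on $\R^p$ at a true temperature $\tau$, the variance of the energy is at most $p\tau^2$, which gives the usual $p^{-1/2}$ spacing of temperatures. We ask whether such a bound survives a small error in the estimated noise covariance, and we show that it does not. With an arbitrarily small fixed anisotropy, constant Gaussian noise can give a smooth, strongly convex energy a stationary variance $p^{2-o(1)}$. The exponent $2$ is optimal. The proof rests on a characterization of the mean forces exerted by convex systems with two temperatures: every matrix with positive definite symmetric part is the Jacobian of such a force. We also prove an upper bound of order $p^{4/3}\log(4\kappa)$, where $\kappa$ is the condition number, so the extreme behavior requires severe ill-conditioning.
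\end{abstract}

\section{Introduction}
Replica exchange samples from $\pi_\tau(\theta)\propto\exp(-U(\theta)/\tau)$ on $\R^p$ by running chains at different temperatures and letting them trade states. The probability of a trade depends on the energy difference multiplied by the difference of inverse temperatures. The size of the energy fluctuations therefore sets the scale on which temperatures should be spaced \cite{kofke,arr}. For convex $U$ this size has a universal bound,
\begin{equation}\label{eq:thermal}
\Var_{\pi_\tau}(U)\le p\tau^2 .
\end{equation}
The order $p$ is due to Bobkov and Madiman \cite{bm}, and the sharp constant to Nguyen and Wang; see \cite{nguyen,fmw}. No smoothness or conditioning enters \eqref{eq:thermal}.

\subsection{Background and Motivations}
Stochastic gradient Langevin dynamics (SGLD) replaces $\nabla U$ by a noisy estimate, and it was combined with replica exchange in \cite{deng}. Li, Lin, Zhang and Zhou \cite{li} proposed to let the gradient noise supply most of the temperature of the hot chain. Their method, f-reSGLD, estimates the covariance of this noise and injects only what is missing. Any error in that estimate leaves slightly different temperatures in different directions. It is natural to ask whether the energy of such a chain still fluctuates like a thermal energy:
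\begin{quote}
\emph{If $U$ is convex and the temperatures in all directions lie between $\tau$ and $1.01\tau$, is the stationary variance of $U$ of order $p$?}
\end{quote}

Analyses of the bias of SGLD and of its covariance corrections \cite{vzt,dnr,pw,ye} show that the chain approaches a Gibbs law when the residual noise becomes negligible. They do not answer this question, because a fixed relative error in temperature is not negligible in high dimension. Anisotropic noise is known to break detailed balance \cite{fr,cs}. Systems out of equilibrium can have negative specific heat \cite{zia} and can exert mean forces that are not gradients \cite{bmn}. Their stationary laws are explicit only in special cases, such as quadratic energies or widely separated time scales \cite{amm}. The best general bound we know for the variance in question comes from the Poincar\'e inequality and has order $\kappa p$, where $\kappa$ is the condition number of $U$. We know of no earlier convex example in which the variance grows faster than $p$.

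\subsection{Main Contributions of This Work}
We show that the answer is negative, and we find the exact worst-case exponent. It is $1$ when all temperatures are equal and $2$ as soon as they may differ. Our results are the following.
\begin{enumerate}
\item We determine all linear responses of convex systems with two distinct temperatures. They are exactly the matrices with positive definite symmetric part, however close the temperatures are (Theorem~\ref{thm:response}).
\item For every $\varepsilon>0$, we construct smooth, strongly convex energies whose stationary fluctuations have size at least $p^{1-\varepsilon}$ (Theorem~\ref{thm:lower}). The noise is Gaussian, diagonal and independent of the state.
\item We prove that the variance is always $O(p^2)$, and that it is also $O(p^{4/3}\log(4\kappa))$ (Theorem~\ref{thm:upper}).
\end{enumerate}

Several ingredients have earlier sources. The first asymmetry in our construction is that of the Brownian gyrator \cite{fr}. Our linear amplifier is modeled on McIntosh's counterexample to the abstract Kato square root problem \cite{mcintosh}. The upper bound couples two diffusions running at different speeds, as in Kuwada \cite{kuwada}.

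Section~\ref{sec:prelim} describes the dynamics and the swap test. Section~\ref{sec:cells} develops the building blocks, Section~\ref{sec:main} states the results on fluctuations, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{SGLD with residual gradient noise}
We call a function $U$ \emph{regular} if it is $C^3$, has bounded third derivatives, and satisfies $mI\preceq\nabla^2U\preceq MI$ for some $0<m\le M$. We write $\kappa=M/m$. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$.

Between swaps, a chain of f-reSGLD with nominal temperature $\tau$ evolves by \cite[Section 3]{li}
\begin{equation}\label{eq:sgld}
\theta_{k+1}=\theta_k-\eta\nabla U(\theta_k)-\eta\varphi\zeta_k+\sqrt{2\tau\eta}\,\xi_k .
\end{equation}
Here $\zeta_k,\xi_k$ are independent standard Gaussian vectors, and $\varphi\varphi^\top$ is the part of the gradient covariance that the correction misses. We take $\varphi$ constant. The noise in one step then has covariance $2\eta A$, where
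\[
A=\tau I+\tfrac{\eta}{2}\varphi\varphi^\top .
\]
We keep $A$ fixed as $\eta\to0$, so that gradient noise carries a fixed share of the temperature. Then \eqref{eq:sgld} is the Euler scheme for
\begin{equation}\label{eq:sde}
dX_t=-\nabla U(X_t)\,dt+\sqrt{2A}\,dW_t .
\end{equation}
For regular $U$ and positive definite $A$, this diffusion has a unique invariant law $\mu=\mu_{U,A}$, with finite moments of all orders.

We state our results for $\mu$. They pass to \eqref{eq:sgld} in the limit $\eta\to0$. Indeed, for $\eta\le1/M$ the gradient step is a $(1-m\eta)$-contraction, and the stationary diffusion differs from one Euler step by $O(\eta^{3/2})$ in $L^4$. The two invariant laws are therefore $O(\eta^{1/2})$ apart in $4$-Wasserstein distance, so both the law and the variance of $U$ converge.

Let $P_t$ be the semigroup of \eqref{eq:sde}, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. For $f\in C^1$ with a gradient of linear growth, synchronous coupling gives $|\nabla P_sf|\le e^{-ms}P_s|\nabla f|$. Hence, for $0\le r\le\infty$,
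\begin{equation}\label{eq:loss}
\Var_\mu(f)-\Var_\mu(P_rf)=2\int_0^r\|A^{1/2}\nabla P_sf\|_2^2\,ds
\le\|A\|\min\{2r,1/m\}\,\|\nabla f\|_2^2 .
\end{equation}
Stationarity gives $\|\nabla U\|_2^2=\int\tr(A\nabla^2U)\,d\mu\le M\tr A$. With $r=\infty$ we obtain the Poincar\'e bound
\begin{equation}\label{eq:poincare}
\Var_\mu(U)\le\kappa\|A\|\tr A .
\end{equation}

\begin{example}
Let $U(\theta)=\frac12\theta^\top H\theta$. Then $\mu=\cN(0,Q)$ with $HQ+QH=2A$. Since $Q\preceq\|A\|H^{-1}$ and $\tr(HQ)=\tr A$,
\[
\Var_\mu(U)=\tfrac12\tr\big((HQ)^2\big)\le\tfrac12\|A\|\tr A .
\]
Thus quadratic energies obey the analogue of \eqref{eq:thermal} for every $A$ and every $\kappa$.
\end{example}

\subsection{The swap test}
Chains with nominal temperatures $\tau_1<\tau_2$ swap at a rate proportional to $\min\{1,S\}$, where
\[
\log S=\tau_\delta\big(U(\theta^{(1)})-U(\theta^{(2)})\big),\qquad \tau_\delta=1/\tau_1-1/\tau_2 .
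\]
By \eqref{eq:thermal}, the derivative $\frac{d}{dt}\int U\,d\pi_t=\Var_{\pi_t}(U)/t^2$ lies in $[0,p]$. For independent $\theta^{(i)}\sim\pi_{\tau_i}$ it follows that
\begin{equation}\label{eq:swap}
\E(\log S)^2\le2p\,\tau_2^2\tau_\delta^2+p^2\tau_2^4\tau_\delta^4 .
\end{equation}
So for fixed $\tau_2$ and $\tau_\delta=o(p^{-1/2})$, we have $S\to1$ in probability for every sequence of regular energies.

\section{Non-reciprocal Forces via Unequal Temperatures}\label{sec:cells}
Fix $0<\tau<T$. A \emph{cell} is a regular function $u(x,\omega)$ on $\R^k\times\R^D$, with $D\ge0$, together with a diagonal $D\times D$ matrix $A$ whose diagonal entries lie in $\{\tau,T\}$. We call $x$ the input and $\omega$ the hidden variables. With the input held fixed, the hidden variables have the invariant law $\mu_x=\mu_{u(x,\cdot),A}$. The \emph{force} and the \emph{energy} of the cell are
\[
F(x)=\int\nabla_xu(x,\omega)\,\mu_x(d\omega),\qquad \cE(x)=\int u(x,\omega)\,\mu_x(d\omega).
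\]
A field $F$ is \emph{$m$-monotone} if $\langle F(x)-F(x'),x-x'\rangle\ge m|x-x'|^2$ for all $x,x'$.

\begin{lemma}\label{lem:regular}
Let $u$ be a cell with $\nabla^2u\succeq mI$. Its force is $m$-monotone and has a bounded, Lipschitz Jacobian $DF$. Moreover, there is a constant $C$ such that, for all $x$,
\[
|\cE(x)-\cE(0)-\langle\nabla\cE(0),x\rangle|\le C|x|^2,\qquad \Var_{\mu_x}\big(u(x,\cdot)\big)\le C .
\]
\end{lemma}

Rescaling the hidden variables makes them fast without changing their temperatures. The input then feels only the force $F$. We use the following form of the averaging principle.

\begin{lemma}\label{lem:average}
Let $(u,A)$ be a cell and $A_0$ a positive definite $k\times k$ matrix. Put $U_\lambda(x,\omega)=u(x,\lambda\omega)$, and let $(x,\omega)$ have law $\mu_{U_\lambda,A_0\oplus A}$. As $\lambda\to\infty$, the law of $(x,\lambda\omega)$ converges weakly to $\bar\mu(dx)\mu_x(d\omega)$, where $\bar\mu$ is the invariant law of
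\[
dX_t=-F(X_t)\,dt+\sqrt{2A_0}\,dW_t .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

Cells can be combined. Let $u_i$ be finitely many cells, $c_i$ vectors, $P_i$ matrices, and $q$ a convex polynomial of degree at most two, with $\nabla^2q+\sum_iP_i^\top P_i\succ0$. Then $q(x)+\sum_iu_i(c_i+P_ix,\omega_i)$ is a cell. Its hidden blocks are independent given $x$, so
\begin{equation}\label{eq:combine}
F(x)=\nabla q(x)+\sum_iP_i^\top F_i(c_i+P_ix),\qquad \cE(x)=q(x)+\sum_i\cE_i(c_i+P_ix).
\end{equation}

We call a matrix a \emph{response} if it equals $DF(x)$ for some cell and some $x$. If all hidden variables have the same temperature, then $F$ is the gradient of a free energy and $DF$ is symmetric. With two temperatures, only monotonicity remains.

\begin{theorem}\label{thm:response}
For every $0<\tau<T$, a real square matrix $B$ is a response if and only if $B+B^\top\succ0$.
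\end{theorem}
\begin{proof}
See Appendix~\ref{app:response}. The idea is to take many particles driven by a given response and to use their empirical covariance as the input of a new cell. If the particles have two temperatures, the new response can be made strictly more asymmetric than the old one. This rules out any finite bound on the asymmetry.
\end{proof}

We next show that an asymmetric force can concentrate thermal fluctuations in one direction. Put
\[
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
For $\beta\ge0$, let $\cS_\beta$ be the set of real square matrices $B$ such that
\[
\re\,\zeta^*B\zeta\ge0\quad\text{and}\quad|\im\,\zeta^*B\zeta|\le\beta\re\,\zeta^*B\zeta
\qquad\text{for all complex vectors }\zeta .
\]
In each dimension, $\cS_\beta$ is a closed convex cone. It is preserved by transposition and by real congruence $B\mapsto P^\top BP$. It is therefore also preserved by inversion, since $B^{-1}=B^{-1}B^\top(B^{-1})^\top$.

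\begin{lemma}\label{lem:amplifier}
Let $0<\gamma<1$ and $b=\tan(\gamma\pi/2)$. There is $c>0$ with the following property. For every even $L$ there are a positive definite $L\times L$ matrix $\Gamma$, a matrix $\Omega=\bigoplus_{j=1}^{L/2}b_jJ$ with $0\le b_j\le b$, and a unit vector $v$, such that the stationary solution of
\begin{equation}\label{eq:ou}
dX_t=-\Gamma(I+\Omega)X_t\,dt+\sqrt{2\tau\Gamma}\,dW_t
\end{equation}
satisfies $\E|X|^2=\tau L$ and $\E\langle v,X\rangle^2\ge c\tau L^\gamma$.
\end{lemma}
\begin{proof}
Let $Z$ be the $L\times L$ lower shift matrix and $G=(I-Z)^{-\gamma}$. For $0<r<1$,
\[
\zeta^*(I-rZ)^{-\gamma}\zeta=\frac1{2\pi}\int_0^{2\pi}(1-re^{it})^{-\gamma}\Big|\sum_l\zeta_le^{ilt}\Big|^2dt .
\]
The first factor of the integrand has argument in $[-\gamma\pi/2,\gamma\pi/2]$ and modulus at least $2^{-\gamma}$. Letting $r\to1$ shows that $G\in\cS_b$ and $G+G^\top\succ0$. The matrix $B=G^{-1}$ has the same two properties, and it is lower triangular with unit diagonal. Write $B_s=(B+B^\top)/2$.

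Let $\Gamma_0=\diag(\varrho,\varrho^2,\dots,\varrho^L)$, and let $Q$ be the stationary covariance of $dY=-\Gamma_0BY\,dt+\sqrt{2\tau\Gamma_0}\,dW$. The Lyapunov equation reads
\[
\varrho^i(BQ)_{ij}+\varrho^j(BQ)_{ji}=2\tau\varrho^i\delta_{ij}.
\]
Thus $BQ$ has diagonal entries $\tau$, and $\tr(B_sQ)=\tau L$. In particular $Q$ stays bounded as $\varrho\to\infty$. At any limit point, $BQ$ is upper triangular. Then $BQB^\top$ is upper triangular and symmetric, so it equals $\tau I$. Hence $Q\to\tau GG^\top$, and
\[
\|B_s^{1/2}QB_s^{1/2}\|\longrightarrow\tau\|G^\top B_sG\|=\frac\tau2\|G+G^\top\|\ge\frac\tau L\,\mathbf 1^\top G\mathbf 1 .
\]
The number $\mathbf 1^\top G\mathbf 1$ is the coefficient of $z^{L-1}$ in $(1-z)^{-2-\gamma}$. It is at least $2cL^{1+\gamma}$ for some $c=c(\gamma)>0$.

Fix a large $\varrho$ and set $X=OB_s^{1/2}Y$. Here $O$ is an orthogonal matrix that brings the skew part of $B_s^{-1/2}BB_s^{-1/2}$ to the form $\Omega=\bigoplus_jb_jJ$ with $b_j\ge0$. Then $X$ solves \eqref{eq:ou} with $\Gamma=OB_s^{1/2}\Gamma_0B_s^{1/2}O^\top$. Its covariance has trace $\tau L$ and norm at least $c\tau L^\gamma$. Finally, $I+\Omega\in\cS_b$ gives $b_j\le b$.
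\end{proof}

For $\Omega=0$, every direction would have variance $\tau$, whatever the matrix $\Gamma$.

\section{Fluctuation Analysis}\label{sec:main}
We can now state the main result.

\begin{theorem}\label{thm:lower}
Let $0<\tau<T$ and $0<\varepsilon<1$. For all large $p$ there are a regular energy $U_p$ on $\R^p$, a diagonal matrix $A_p$ with diagonal entries in $\{\tau,T\}$, and numbers $c_p\in\R$ and $s_p\ge p^{1-\varepsilon}$, such that for $\theta\sim\mu_{U_p,A_p}$,
\[
\frac{U_p(\theta)-c_p}{s_p}\longrightarrow\cN(0,1)\qquad\text{in distribution as }p\to\infty .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. We realize the force in Lemma~\ref{lem:amplifier} with cells from Theorem~\ref{thm:response}. We then attach many further cells to the amplified direction, which moves all their energies together.
\end{proof}

The large fluctuations in Theorem~\ref{thm:lower} are typical, and are not produced by rare events. The next result limits how large they can be.

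\begin{theorem}\label{thm:upper}
For every regular $U$ and every positive definite $A$,
\[
\Var_{\mu_{U,A}}(U)\le\min\Big\{(\tr A)^2,\ \ 27\log_2(4\kappa)\,\|A\|^{2/3}(\tr A)^{4/3}\Big\}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

For bounded $\|A\|$, the Poincar\'e bound \eqref{eq:poincare} shows that $U/p$ concentrates when $\kappa=o(p)$. Theorem~\ref{thm:upper} extends this to $\log\kappa=o(p^{2/3})$. It also shows that any examples as in Theorem~\ref{thm:lower} must have $\log(4\kappa)$ at least of order $p^{2/3-2\varepsilon}$.

\begin{corollary}
Let $V_p(\tau,T)$ be the supremum of $\Var_{\mu_{U,A}}(U)$ over regular $U$ on $\R^p$ and matrices $\tau I\preceq A\preceq TI$. Then
\[
\lim_{p\to\infty}\frac{\log V_p(\tau,T)}{\log p}=
\begin{cases}1,&T=\tau,\\ 2,&T>\tau.\end{cases}
\]
\end{corollary}
\begin{proof}
For $T=\tau$, a quadratic energy and \eqref{eq:thermal} give $p\tau^2/2\le V_p\le p\tau^2$. For $T>\tau$, variance is lower semicontinuous under weak convergence. The two theorems thus give $(1-o(1))p^{2-2\varepsilon}\le V_p\le p^2T^2$ for every $\varepsilon\in(0,1)$.
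\end{proof}

The swap test can therefore become degenerate at temperature gaps that exact chains would not notice.

\begin{corollary}
Let $\tau_2=\tau$ and $\tau_\delta=p^{-r}$ with $1/2<r<1$. Take $U_p,A_p$ from Theorem~\ref{thm:lower} with $\varepsilon<1-r$, and let $\theta^{(1)}\sim\pi_{\tau_1}$ be independent of $\theta^{(2)}$. If $\theta^{(2)}\sim\pi_\tau$, then $\log S\to0$ in probability. If $\theta^{(2)}\sim\mu_{U_p,A_p}$, then $|\log S|\to\infty$ in probability.
\end{corollary}
\begin{proof}
The first claim follows from \eqref{eq:swap}. In Theorem~\ref{thm:lower} the distribution functions converge uniformly. So the probability that $U_p(\theta^{(2)})$ lies in an interval of length $o(s_p)$ tends to zero, uniformly in the position of the interval. Condition on $\theta^{(1)}$ and use $\tau_\delta s_p\to\infty$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Convexity gives a Gibbs law energy fluctuations of size at most $\sqrt p\,\tau$. A chain heated by gradient noise loses this guarantee under any fixed relative error in its noise covariance, and its worst-case fluctuations have size $p^{1-o(1)}$. This is a worst-case statement about a chain run without swaps. The examples are necessarily very ill-conditioned, and our proof does not estimate the dimension at which the effect begins. For polynomially bounded condition numbers, the variance is $O(p^{4/3}\log p)$. We do not know whether the exponent $4/3$ can be lowered.

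\appendix

\section{Proofs of Lemmas \ref{lem:regular} and \ref{lem:average}}\label{app:lemmas}
We first record a standard comparison. Let $F$ be Lipschitz and $m$-monotone with $m>0$, let $\Gamma\succ0$, and let $\sigma$ be a constant matrix. The flow of $dX=-\Gamma F(X)\,dt+\sigma\,dW$ contracts exponentially in the norm $\langle x,\Gamma^{-1}x\rangle^{1/2}$. So, for a two-sided Brownian motion $W$, the equation has a unique stationary solution, and this solution has all moments.

Let $X'$ be the stationary solution for another Lipschitz, strongly monotone field $F'$, with the same $\Gamma$, $\sigma$ and $W$. The pair $(X,X')$ is stationary. Differentiating $\E\langle X-X',\Gamma^{-1}(X-X')\rangle$ in time gives
\begin{equation}\label{eq:orth}
\E\langle F(X)-F'(X'),X-X'\rangle=0 .
\end{equation}
By monotonicity of $F$ and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:compare}
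\E|X-X'|^2\le m^{-2}\,\E|F(X')-F'(X')|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\omega_t^x$ be the stationary hidden process with input $x$, using the same Brownian motion for all $x$. Put $z^x=(x,\omega_0^x)$. A stationary process satisfying $\dot d_t=-H_td_t+e_t$, with $H_t\succeq mI$ and $|e_t|\le\delta$, obeys $|d_t|\le\delta/m$.

Apply this first to $d=\omega^{x+h}-\omega^x$, with $\delta=M|h|$. Then apply it to $d=\omega^{x+h}+\omega^{x-h}-2\omega^x$. In the second case $H_t=\nabla_\omega^2u(x,\omega^x_t)$ and $\delta=C|h|^2$, by Taylor's formula and the first bound. A Lipschitz map with second differences bounded by $C|h|^2$ has a bounded, Lipschitz derivative. So $x\mapsto z^x$ has a version with this property, with deterministic constants. The property passes to $F(x)=\E\nabla_xu(z^x)$, because $u$ has bounded second and third derivatives.

The bound on $\cE$ follows by taking expectations in
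\[
u(z^x)=u(z^0)+\langle\nabla u(z^0),z^x-z^0\rangle+O(|x|^2),\qquad z^x-z^0=(Dz)^0x+O(|x|^2).
\]
The variance bound is \eqref{eq:poincare}, which is uniform in $x$. Finally, \eqref{eq:orth} applied to the hidden processes gives
\[
\langle F(x)-F(x'),x-x'\rangle=\E\langle\nabla u(z^x)-\nabla u(z^{x'}),z^x-z^{x'}\rangle\ge m|x-x'|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:average}]
We use the following case of Echeverr\'ia's theorem \cite[Theorem 4.9.17]{ek}. If $\mathcal L$ generates a diffusion with Lipschitz coefficients, and a probability measure $\nu$ satisfies $\int\mathcal Lf\,d\nu=0$ for all $f\in C_c^\infty$, then $\nu$ is invariant.

The process $z=(x,w)=(x,\lambda\omega)$ has generator $\mathcal L_1+\lambda^2\mathcal L_2$, where
\[
\mathcal L_1=\tr(A_0\nabla_x^2)-\nabla_xu\cdot\nabla_x,\qquad
\mathcal L_2=\tr(A\nabla_w^2)-\nabla_wu\cdot\nabla_w .
\]
Testing stationarity on $|x|^2+|w|^2/\lambda^2$ gives $\E\langle\nabla u(z),z\rangle=\tr A_0+\tr A$. By strong convexity, $\E|z|^2$ is bounded uniformly in $\lambda$. Let $\nu(dx,dw)=\bar\nu(dx)\nu_x(dw)$ be a weak limit point.

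Test on $f(x)g(w)$ with $f,g\in C_c^\infty$, and divide by $\lambda^2$. In the limit, $\int f\,\mathcal L_2g\,d\nu=0$. Using a countable dense family of functions $g$, we conclude that $\nu_x=\mu_x$ for $\bar\nu$-almost every $x$.

Next test on $f(x)$. The function $\mathcal L_1f$ grows at most linearly, so we may pass to the limit:
\[
0=\int\mathcal L_1f\,d\nu=\int\big(\tr(A_0\nabla^2f)-F\cdot\nabla f\big)\,d\bar\nu .
\]
Hence $\bar\nu=\bar\mu$.
\end{proof}

\section{Proof of Theorem \ref{thm:response}}\label{app:response}
Give the real symmetric $d\times d$ matrices the trace inner product, and define $\Lambda_BX=BX+XB^\top$ on this space. The operator $\Lambda_B$ is invertible when $B+B^\top\succ0$, and it is symmetric when $B$ is symmetric.

\begin{lemma}\label{lem:lift}
Suppose that every response belongs to $\cS_\beta$. Let $B$ be a $d\times d$ response, let $A_0$ be diagonal with diagonal entries in $\{\tau,T\}$, and let $Q\succ0$ solve $BQ+QB^\top=2A_0$. Then $\Lambda_B\Lambda_Q\in\cS_\beta$.
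\end{lemma}
\begin{proof}
\emph{Step 1: a new cell.} After translating the input and subtracting a linear function, we have a cell $u$ with $F(0)=0$ and $DF(0)=B$. Let $u_n$ be the sum of $n$ copies of $u$, each with input $x/\sqrt n$. Its force is $F_n(x)=\sqrt nF(x/\sqrt n)$. By Lemma~\ref{lem:regular}, $F_n$ is $m$-monotone and
\begin{equation}\label{eq:Fn}
|F_n(x)-Bx|\le C|x|^2/\sqrt n ,
\end{equation}
with $m$ and $C$ independent of $n$.

Choose $e_1,\dots,e_k\in\R^d$ such that the matrices $e_je_j^\top$ form a basis of the symmetric matrices. For $\mathbf x=(x_1,\dots,x_n)\in(\R^d)^n$ and a parameter $s>0$, put
\[
r_j(\mathbf x)=\Big(1+\frac1n\sum_{i=1}^n\langle e_j,x_i\rangle^2\Big)^{1/2},\qquad \Phi(t)=\frac1s\log(1+e^{st}).
\]
These functions are convex and have bounded derivatives of orders one to three. Also $0<\Phi'<1$. Therefore
\begin{equation}\label{eq:newcell}
\frac12|y|^2+n\sum_{j=1}^k\Phi\big(r_j(\mathbf x)-y_j\big)+\sum_{i=1}^nu_n(x_i,\lambda\omega_i)
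\end{equation}
is a cell with input $y\in\R^k$. Its hidden variables are the $\omega_i$ and the $x_i$, and each $x_i$ has noise matrix $A_0$. Its force divided by $n$ is
\[
G_{n,\lambda}(y)=\frac yn-\Big(\E\,\Phi'\big(r_j(\mathbf x)-y_j\big)\Big)_{j\le k}.
\]
These maps are bounded by $|y|+\sqrt k$. By hypothesis, their Jacobians lie in $\cS_\beta$ everywhere.

\emph{Step 2: the limiting force.} For $h\in\R^k$ near zero, define $H=\sum_jh_je_je_j^\top$, and define $Q_h$, $\rho$ and $f$ by
\[
(B+H)Q_h+Q_h(B+H)^\top=2A_0,\qquad \rho_j=(1+e_j^\top Q_he_j)^{1/2},\qquad f_j=h_j\rho_j .
\]
The map $h\mapsto f$ is a diffeomorphism near zero. We may thus regard $\rho$ as a smooth function of $f\in(-\delta,\delta)^k$, for some $\delta<1$. For $f\in(0,\delta)^k$, set
\[
y_j(f)=\rho_j(f)-\frac1s\log\frac{f_j}{1-f_j},\qquad\text{so that}\quad\Phi'(\rho_j-y_j)=f_j .
\]
We claim that
\begin{equation}\label{eq:limitforce}
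\lim_{n\to\infty}\lim_{\lambda\to\infty}G_{n,\lambda}(y(f))=-f .
\end{equation}

Fix $y=y(f)$, and apply Lemma~\ref{lem:average} to \eqref{eq:newcell} with $\mathbf x$ as the input. As $\lambda\to\infty$, the law of $\mathbf x$ tends to the invariant law for the $m$-monotone field whose $i$th component is
\begin{equation}\label{eq:meanfield}
F_n(x_i)+\sum_j\frac{\Phi'(r_j(\mathbf x)-y_j)}{r_j(\mathbf x)}\,e_je_j^\top x_i .
\end{equation}
Compare this field with the one whose components are $(B+H)x_i$. The stationary solution $\mathbf x'$ for the latter consists of independent $\cN(0,Q_h)$ vectors. By the law of large numbers, $r_j(\mathbf x')\to\rho_j$ in probability. So the bounded coefficients in \eqref{eq:meanfield}, evaluated at $\mathbf x'$, tend to $h_j$ in $L^4$. Together with \eqref{eq:Fn}, this shows that the two fields differ at $\mathbf x'$ by $o(n)$ in mean square.

Now \eqref{eq:compare} gives $\E|\mathbf x-\mathbf x'|^2=o(n)$. Each $r_j$ is $Cn^{-1/2}$-Lipschitz, so $r_j(\mathbf x)\to\rho_j$ in probability. This proves \eqref{eq:limitforce}.

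\emph{Step 3: its Jacobian.} Differentiating the equation for $Q_h$ gives
\begin{equation}\label{eq:jac}
-\frac{\partial\rho_i}{\partial f_j}(0)=\frac{\langle e_ie_i^\top,\Lambda_B^{-1}\Lambda_Q(e_je_j^\top)\rangle}{2\rho_i(0)\rho_j(0)} .
\end{equation}
Thus $-D\rho(0)$ is congruent to $\Lambda_B^{-1}\Lambda_Q$, and it is invertible. Fix a small $f\in(0,\delta)^k$. For all large $s$, the map $y(\cdot)$ is a diffeomorphism near $f$.

By \eqref{eq:limitforce}, the maps $G_{n,\lambda}$ converge pointwise near $y(f)$ to minus the inverse of this diffeomorphism. Convolve them with a smooth probability density of small support. The Jacobians of the convolutions lie in the closed convex cone $\cS_\beta$, and they converge at $y(f)$ by dominated convergence. Shrinking the support gives $-Dy(f)^{-1}\in\cS_\beta$, and hence $-Dy(f)\in\cS_\beta$.

Let $s\to\infty$ and then $f\to0$. By \eqref{eq:jac}, we obtain $\Lambda_B^{-1}\Lambda_Q\in\cS_\beta$. Inversion followed by congruence with $\Lambda_Q$ yields $\Lambda_Q(\Lambda_Q^{-1}\Lambda_B)\Lambda_Q=\Lambda_B\Lambda_Q\in\cS_\beta$.
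\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:response}]
Necessity follows from the monotonicity in Lemma~\ref{lem:regular}. For sufficiency, let
\[
\beta_*=\sup\{\beta\ge0:\ I_2+\beta J\text{ is a response}\}.
\]
This set contains $0$. Any $B$ with $B+B^\top\succ0$ is congruent to a direct sum of blocks $I_2+b_jJ$ with $b_j\ge0$, and possibly one scalar block $1$. By \eqref{eq:combine}, responses can be rescaled by positive numbers, and positive semidefinite matrices can be added to them. It therefore suffices to prove that $\beta_*=\infty$. Suppose that $\beta_*<\infty$.

We first check that every response $B$ lies in $\cS_{\beta_*}$. Let $\im\,\zeta^*B\zeta\ne0$, and let $P$ have columns $\re\zeta$ and $\im\zeta$. Then $P$ has rank two, and
\[
P^\top BP+(PJ)^\top B(PJ)=(\re\,\zeta^*B\zeta)\,I_2+(\im\,\zeta^*B\zeta)\,J .
\]
The left side is a response by \eqref{eq:combine}. Hence $\im\,\zeta^*B\zeta\le\beta_*\re\,\zeta^*B\zeta$. Replacing $\zeta$ by $\bar\zeta$ gives the bound for the other sign.

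Now put
\[
R=\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=R\otimes(I_2+\beta J),\qquad A_0=\diag(\tau,T)\otimes I_2 .
\]
Whenever $I_2+\beta J$ is a response, so is $B$, because it is congruent to a direct sum of two copies. Lemma~\ref{lem:lift} then gives $\Lambda_B\Lambda_Q\in\cS_{\beta_*}$. By continuity this also holds for $\beta=\beta_*$, which we fix from now on.

The matrix $I_2\otimes J$ is orthogonal and commutes with $B$ and $A_0$. By uniqueness in the Lyapunov equation, it commutes with $Q$. Identify its eigenspace for the eigenvalue $i$ with $\mathbb C^2$. On this space $B$ acts as $(1+i\beta)R$, and $Q$ acts as a Hermitian matrix $Q_0$ satisfying
\[
(1+i\beta)RQ_0+(1-i\beta)Q_0R=2\diag(\tau,T).
\]
If $Q_0$ commuted with $R$, then $\diag(\tau,T)=RQ_0$ would commute with $R$. This is false, because $T\ne\tau$. So $(RQ_0-Q_0R)/(2i)$ is a nonzero Hermitian matrix of trace zero. Hence there is a unit vector $z\in\mathbb C^2$ with $\im\,z^*RQ_0z>0$.

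Let $\zeta\in\mathbb C^4$ be the corresponding unit vector, and let $X=\zeta\zeta^\top$. Expanding $\Lambda_B\Lambda_QX$ gives
\begin{align*}
w:=\tr(X^*\Lambda_B\Lambda_QX)&=2\zeta^*BQ\zeta+2(\zeta^*B\zeta)(\zeta^*Q\zeta)\\
&=2(1+i\beta)\big[z^*RQ_0z+(z^*Rz)(z^*Q_0z)\big].
\end{align*}
The second term in the bracket is real. Therefore
\[
\im w-\beta\re w=\im\big((1-i\beta)w\big)=2(1+\beta^2)\im\,z^*RQ_0z>0 .
\]
This contradicts $\Lambda_B\Lambda_Q\in\cS_{\beta_*}$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\begin{proof}
Put $\gamma=1-\varepsilon$, $b=\tan(\gamma\pi/2)$ and $\beta=4b$. All constants below depend only on $\tau$, $T$ and $\varepsilon$.

\emph{Step 1: two fixed cells.} By Theorem~\ref{thm:response}, there is a cell with response $I_2+\beta J$ at the origin. Let $u_0$ be the sum of two copies of it, with inputs $x/\sqrt2$ and $-x/\sqrt2$. Its force is odd and its energy is even. Lemma~\ref{lem:regular} gives, for all $x\in\R^2$,
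\begin{equation}\label{eq:u0}
F_0(x)=(I_2+\beta J)x+O(|x|^2),\qquad \cE_0(x)=\cE_0(0)+O(|x|^2).
\end{equation}

Next consider the cell $\frac12x^2+\frac12\omega^2+\log(1+e^{\omega-x})$, with scalar $x$ and $\omega$, at temperature $\tau$. Here $\mu_x$ is a Gibbs law, so $\cE'(x)-F(x)=\tau h'(x)$, where $h(x)$ is the differential entropy of $\mu_x$. The second derivative of the cell in $\omega$ exceeds $1$ everywhere. By the Brascamp--Lieb inequality, the variance of $\mu_x$ is at most $\tau\int(\partial_\omega^2u)^{-1}d\mu_x<\tau$. So $h(x)$ is smaller than the entropy of $\cN(0,\tau)$, and it tends to that entropy as $x\to+\infty$. Hence $h'$ is nonzero somewhere.

Translate such a point to the origin, subtract a linear function, and rescale the input. We obtain a cell $u_1$ such that, for all $x\in\R$,
\begin{equation}\label{eq:u1}
F_1(x)=\tfrac14x+O(x^2),\qquad \cE_1(x)=\cE_1(0)+e_1x+O(x^2),\qquad e_1\ne0 .
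\end{equation}

\emph{Step 2: assembly.} For a large even $L$, take $\Gamma$, $\Omega$, $v$ and the stationary Gaussian vector $X$ from Lemma~\ref{lem:amplifier}. Write $x=(x_1,\dots,x_{L/2})$ with $x_j\in\R^2$, and put
\[
K=\E\langle v,X\rangle^2,\qquad \sigma_j^2=\E|X_j|^2,\qquad n=\lceil L^{2-\gamma}\log L\rceil,\qquad N_j=\lceil n\sigma_j^2/L\rceil .
\]
Then $c\tau L^\gamma\le K\le\tau L$ and $\sum_j\sigma_j^2=\tau L$. Consequently
\begin{equation}\label{eq:sizes}
\sum_jN_j=O(n),\qquad L^2=o(nK).
\end{equation}
Let $u$ be the cell with input $x\in\R^L$ obtained by adding
\begin{itemize}
\item for each $j$, $N_j$ copies of $u_0$ with input $\sqrt{b_j/(\beta N_j)}\,x_j$;
\item $n$ copies of $u_1$ with input $\langle v,x\rangle/\sqrt n$;
\item the quadratic form $q(x)=\frac12\big(|x|^2-\sum_j(b_j/\beta)|x_j|^2-\frac14\langle v,x\rangle^2\big)$.
\end{itemize}
Since $b_j/\beta\le1/4$, we have $\nabla^2q\succeq I/2$. So $u$ is a cell, and its force $F$ is $\frac12$-monotone. The total number of its variables is at most $C_0n$, for a constant $C_0$. By \eqref{eq:combine}, \eqref{eq:u0} and \eqref{eq:u1},
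\begin{align}
|F(x)-(I+\Omega)x|^2&\le C\Big(\sum_j\frac{|x_j|^4}{N_j}+\frac{\langle v,x\rangle^4}{n}\Big),\label{eq:Ferror}\\
\cE(x)&=\cE(0)+e_1\sqrt n\,\langle v,x\rangle+O(|x|^2).\label{eq:Eerror}
\end{align}

\emph{Step 3: fluctuations of the averaged system.} Let $\bar X$ be the stationary solution of
\begin{equation}\label{eq:averaged}
d\bar X_t=-\Gamma F(\bar X_t)\,dt+\sqrt{2\tau\Gamma}\,dW_t ,
\end{equation}
driven by the same Brownian motion as $X$. Since $X$ is Gaussian, $\E|X_j|^4\le3\sigma_j^4$. Thus \eqref{eq:compare}, \eqref{eq:sizes} and \eqref{eq:Ferror} give
\[
\E|\bar X-X|^2\le C\Big(\sum_j\frac{\sigma_j^4}{N_j}+\frac{K^2}{n}\Big)\le\frac{C'L^2}{n}=o(K).
\]
It follows that $\langle v,\bar X\rangle/\sqrt K\to\cN(0,1)$ in distribution, and that $\E|\bar X|^2=O(L)$. Put $s=|e_1|\sqrt{nK}$. Since $L=o(s)$, equation \eqref{eq:Eerror} shows that $(\cE(\bar X)-\cE(0))/s\to\cN(0,1)$.

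Given $\bar X$, draw $\omega$ from $\mu_{\bar X}$. There are $O(n)$ conditionally independent copies of $u_0$ and $u_1$. By Lemma~\ref{lem:regular}, the conditional variance of $u(\bar X,\omega)$ is $O(n)=o(s^2)$. Therefore
\begin{equation}\label{eq:clt}
\frac{u(\bar X,\omega)-\cE(0)}{s}\longrightarrow\cN(0,1)\qquad\text{as }L\to\infty .
\end{equation}

\emph{Step 4: the energy function.} Define
\[
U(x,\omega)=u(\Gamma^{1/2}x,\lambda\omega).
\]
This function is regular. Give $x$ the temperature $\tau$, and give the hidden variables the temperatures of their cells. The cell $u(\Gamma^{1/2}x,\omega)$ has force $\Gamma^{1/2}F(\Gamma^{1/2}x)$. In its averaged dynamics, $\Gamma^{1/2}x$ therefore solves \eqref{eq:averaged}. By Lemma~\ref{lem:average}, the stationary law of $U$ converges to the law of $u(\bar X,\omega)$ as $\lambda\to\infty$. So we can choose $\lambda=\lambda(L)$ large enough that \eqref{eq:clt} holds for $U$.

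Given $p$, take the largest even $L$ with $C_0n\le p$. Then $p=O(n)$. Fill the remaining coordinates with separate quadratic terms at temperature $\tau$. They shift the center and add an independent term of variance $O(p)=o(s^2)$. Finally, for large $p$,
\[
s\ge L=p^{1/(1+\varepsilon)-o(1)}\ge p^{1-\varepsilon}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\begin{proof}
Write $a=\tr A$, and normalize $\min U=0$.

\emph{Step 1: the bound $a^2$.} For $s>0$, let $\Pi$ be the projection onto the convex set $\{U\le s\}$. The function $\frac12|x-\Pi x|^2$ vanishes on this set and has the $1$-Lipschitz gradient $x-\Pi x$. Testing stationarity on its mollifications gives
\[
\int\langle\nabla U(x),x-\Pi x\rangle\,d\mu\le a\,\mu(U\ge s).
\]
By convexity, the integrand is at least $(U-s)_+$. Integrating over $s>0$ yields $\int U^2d\mu\le2a\int U\,d\mu$. Hence
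\begin{equation}\label{eq:second}
\Var_\mu(U)\le a^2,\qquad \|U\|_2\le2a .
\end{equation}

\emph{Step 2: coupling at two speeds.} Let $\alpha(t)>0$ be deterministic and piecewise continuous. Let $X$ solve \eqref{eq:sde}, and let
\[
dY_t=-\alpha(t)\nabla U(Y_t)\,dt+\sqrt{2\alpha(t)A}\,dW_t
\]
with the same Brownian motion. Then $Y_t$ has the law of the solution of \eqref{eq:sde} from $Y_0$ at time $\int_0^t\alpha$. It\^o's formula and convexity give
\[
\frac{d}{dt}\,\frac12\E|X_t-Y_t|^2\le(1-\alpha)\big(\E U(Y_t)-\E U(X_t)\big)+a(\sqrt\alpha-1)^2 .
\]
Thus, for every $t_*>0$,
\begin{equation}\label{eq:twospeed}
\int_0^{t_*}(\alpha-1)\big(\E U(Y_t)-\E U(X_t)\big)\,dt\le\frac12\E|X_0-Y_0|^2+a\int_0^{t_*}(\sqrt\alpha-1)^2dt .
\end{equation}

\emph{Step 3: time averages have small gradients.} Put $f_{s,h}=\frac1h\int_s^{s+h}P_rU\,dr$. This function is $C^1$, with a gradient of linear growth. In \eqref{eq:twospeed}, take $t_*=s+h$ and
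\[
Y_0\sim\mu,\qquad X_0=Y_0-\delta\nabla f_{s,h}(Y_0),\qquad \alpha=1+\frac\delta h\mathbf 1_{[s,s+h]} .
\]
Since $Y_t\sim\mu$ for all $t$, the left side equals $\delta\,\E[f_{s,h}(Y_0)-f_{s,h}(X_0)]$. Divide by $\delta^2$ and let $\delta\to0$. We obtain
\begin{equation}\label{eq:space}
\|\nabla f_{s,h}\|_2^2\le\frac a{2h}.
\end{equation}

\emph{Step 4: regularity in time.} Fix $x$, and let $g(s)=P_sU(x)$. This is a nonnegative $C^1$ function of $s$. Let $\phi$ be continuous and piecewise $C^1$, with $\phi(0)=0$. In \eqref{eq:twospeed}, take $X_0=Y_0=x$ and $\alpha=1+\delta\phi'$. Then $\E U(Y_s)=g(s+\delta\phi(s))$. Dividing by $\delta^2$ and letting $\delta\to0$ gives
\begin{equation}\label{eq:hardy}
\int_0^{t_*}\Big(\phi\phi'g'-\frac a4\phi'^2\Big)ds\le0 .
\end{equation}
For $0<t<t_*$, put $w=g(t)+a$ and $\bar g=\frac1t\int_0^tg$. Choose
\[
\phi(s)=\frac st\quad(s\le t),\qquad \phi(s)=\Big(1+\frac{g(s)-g(t)}{2w}\Big)^{1/2}\quad(s\ge t).
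\]
The part of \eqref{eq:hardy} over $[0,t]$ equals $(g(t)-\bar g-a/4)/t$. On $[t,t_*]$ we have $\phi^2\ge1/2$ and $\phi\phi'=g'/(4w)$, so the integrand is at least $7g'^2/(32w)$. Letting $t_*\to\infty$,
\[
\int_t^\infty g'(s)^2ds\le\frac{32}{7t}\,\big(g(t)+a\big)\Big(\bar g+\frac a4\Big).
\]
Integrate over $x\sim\mu$. By \eqref{eq:second}, the last two factors have $L^2(\mu)$ norms at most $3a$ and $9a/4$. Therefore
\begin{equation}\label{eq:time}
\int_t^\infty\|\partial_sP_sU\|_2^2\,ds\le\frac{31a^2}{t}.
\end{equation}

\emph{Step 5: summation over time scales.} Put $N=3(a/\|A\|)^{1/3}$ and $\ell=\lceil\log_2\kappa\rceil$. For $0\le j\le\ell$, put $t_j=2^j/M$ and $h_j=t_j/N$. By the Cauchy--Schwarz inequality,
\[
\|P_sU-f_{s,h}\|_2^2\le h\int_s^{s+h}\|\partial_rP_rU\|_2^2\,dr .
\]
Average this over $s\in[t_j,2t_j]$ with $h=h_j$, and use \eqref{eq:time}. We find $s_j\in[t_j,2t_j]$ such that $f_j=f_{s_j,h_j}$ satisfies
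\[
\|P_{s_j}U-f_j\|_2^2\le\frac{31a^2}{N^2},\qquad \|\nabla f_j\|_2^2\le\frac{aN}{2t_j},
\]
where the second bound is \eqref{eq:space}. Set $s_{\ell+1}=\infty$ and $r_j=s_{j+1}-s_j$. For $j<\ell$ we have $0\le r_j\le3t_j$, and also $1/m\le t_\ell$. So $\min\{2r_j,1/m\}\le6t_j$ for every $j$.

The left side of \eqref{eq:loss} is a nonnegative quadratic form in $f$, bounded by $\|f\|_2^2$. Apply it with $r=r_j$ to $P_{s_j}U=f_j+(P_{s_j}U-f_j)$. This gives
\[
\Var_\mu(P_{s_j}U)-\Var_\mu(P_{s_{j+1}}U)\le6\|A\|aN+\frac{62a^2}{N^2}\le25\,\|A\|^{2/3}a^{4/3}.
\]
Since $s_0\le2/M$ and $\|\nabla U\|_2^2\le Ma$, inequality \eqref{eq:loss} also gives
\[
\Var_\mu(U)-\Var_\mu(P_{s_0}U)\le4\|A\|a\le4\|A\|^{2/3}a^{4/3}.
\]
Add these inequalities and use $\ell+1\le\log_2(4\kappa)$. We conclude that
\[
\Var_\mu(U)\le\big(25(\ell+1)+4\big)\|A\|^{2/3}a^{4/3}\le27\log_2(4\kappa)\,\|A\|^{2/3}a^{4/3}.\qedhere
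\]
\end{proof}

\end{document}
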